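\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}

\title{A Definability Theorem for Guarded Bellman Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite decision component with discounted feedback denotes a map from output continuations to input values. We ask which maps arise when two players move simultaneously, the first standard setting in which feedback adds expressive power. For a continuous function on a box in $\R^n$, we prove that three conditions are equivalent: it is the value of a finite discounted zero-sum stochastic game whose rewards are affine in the argument; it is a uniformly well-conditioned eigenvalue of an affine matrix pencil; it satisfies, in finitely many algebraic charts, a mean value formula with analytic coefficients. The same conditions characterize finite Bellman transformers among contractions whose partial derivatives are bounded below by a positive constant. The proof glues local games along a resolution of singularities. In two variables the conditions reduce to a test on arcs, which detects a Lipschitz rational function that is analytic along every arc and is not a discounted value. As an application, a full-support robust Bellman backup with an $\ell_\alpha$ uncertainty ball and at least four successors is exactly a finite discounted game if and only if the conjugate exponent of $\alpha$ is an integer or infinite.
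\end{abstract}

\section{Introduction}
\label{sec:intro}

Discounted dynamic programming turns a finite model into a monotone contraction. Zhang \cite{zhang} organizes this construction as a denotational semantics. Open components denote transformers of continuation values, and a feedback loop denotes a Banach fixed point, called a guarded trace. Components with equal transformers can then be exchanged in every admitted context. That work studies the passage from circuits to transformers. The converse is the definability problem: \emph{which transformers are denoted by a finite guarded circuit?}

With a fixed policy, one controller, or two players who take turns, the answer is elementary. Pure stationary strategies suffice, so the transformer is piecewise affine, and every such map has a feedback-free max--min formula \cite{ovchinnikov}. The problem changes when the players move simultaneously, as in Shapley's stochastic games \cite{shapley} and their use in multi-agent reinforcement learning \cite{littman}. Circuits without feedback now give piecewise rational maps, and feedback produces algebraic ones. Values are Lipschitz, and their semialgebraicity underlies the theory of Bewley and Kohlberg \cite{bk}. These two properties turn out to be insufficient.

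Earlier converse results treat different questions. Every monotone map commuting with the addition of constants is a Shapley operator if infinite action sets are allowed \cite{kolokoltsov}; Bolte, Gaubert and Vigeral \cite{bgv} study definable games with such action sets. Lehrer, Solan and Solan \cite{lss} characterize the values of finite MDPs as functions of the discount factor. Asadi and Chatterjee \cite{ac} realize every real algebraic number as the value of an absorbing recursive game. Attia and Oliu-Barton \cite{ao1,ao2} derive matrix and eigenvalue problems from a given discounted game. We know of no earlier characterization of discounted values as functions of several rewards or continuation values.

We give one in every dimension. An eigenvalue problem carries no notion of optimality, and a continuous eigenvalue may switch branches along singular sets. Nevertheless, a bound on its condition number is enough to turn it into the value of a finite game. The results are the following.

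\begin{itemize}
\item \textbf{Definability.} Finite guarded values, continuous well-conditioned eigenvalues, and continuous functions with analytic differences are the same class (Theorem~\ref{thm:main}).
\item \textbf{Control of slopes.} The payoffs of the realizing game can have their slopes in any open convex set that compactly contains the slopes of the function. For strictly monotone contractions this gives ordinary Bellman components, with no signed wires.
\item \textbf{An arc test.} Along each arc, a guarded value belongs to the strict closure of the coordinate ring, a notion from the theory of curve singularities \cite{arf,lipman}. For continuous semialgebraic functions of at most two variables this is also sufficient (Theorem~\ref{thm:arc}).
\item \textbf{Finite models of infinite uncertainty sets.} Splines and eigenvalues of symmetric matrices are guarded values. For $\ell_\alpha$-robust backups, definability holds exactly when $\alpha\in\{\infty,2,\frac32,\frac43,\dots\}\cup\{1\}$ (Corollary~\ref{cor:robust}).
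\item \textbf{Sharpness.} Analyticity along arcs cannot replace the arc test, and strict monotonicity cannot be weakened to monotonicity, even for polynomials.
\end{itemize}

Section~\ref{sec:motivation} explains the method and Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:local} connects components with eigenvalues and builds games locally. Section~\ref{sec:global} glues them, and Section~\ref{sec:arcs} gives the arc test. Applications, limitations and examples occupy Sections~\ref{sec:extensions}--\ref{sec:examples}. Appendix~\ref{app:proofs} contains the proofs.

\section{Background and Motivation}
\label{sec:motivation}

The argument rests on three ideas.

\textbf{Difference principle.} Play the maximizer's optimal strategy for $x$ against the minimizer's optimal strategy for $x'$. If the optimal supports at the two points agree, then $f(x)-f(x')=\ip{p}{x-x'}$, where $p$ is the payoff slope of this pair. Guardedness keeps the denominator of $p$ away from zero. Conversely, a formula of this kind with finite tensor rank is already a game. Its strategies are moment vectors, as in the polynomial games of Dresher, Karlin and Shapley \cite{dks}.

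\textbf{Elimination principle.} Near a point, a matrix can be shrunk by pivoting until all its entries vanish there. Blowing up the parameters then extracts a common factor and exposes a new pivot. Kurdyka and Paunescu \cite{kp} use blow-ups in a related way for eigenvalues of symmetric families. Our additional observation is that the extracted factor, multiplied by any algebraic analytic germ, satisfies the difference formula.

\textbf{Two-point principle.} To write $f$ as a max--min of a finite family, it suffices to find for each pair $(a,b)$ a member that lies above $f$ at $a$ and below $f$ at $b$. Madden \cite{madden} made this reduction central to the Pierce--Birkhoff problem. We follow $a$ and $b$ through the blow-ups. When they first separate, the factor extracted so far is exactly large enough to correct the remaining error.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $X\subset\R^n$ is a compact box with nonempty interior, for example an invariant value ball $[-M,M]^n$. The set $\Pi\subseteq\R^n$ is nonempty, open and convex. The value of a matrix game is denoted by $\val$.

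\subsection{Finite guarded components}

\begin{definition}[Finite guarded component]
A finite guarded component has a finite state set $S$, an entry state $k_0$, and finite action sets for two players at each state. When actions $i,j$ are played at $k$, play stops with probability $\lambda_{kij}>0$ and pays an affine function $\pi_{kij}(x)$ of $x\in\R^n$. It moves to $k'$ with probability $Q_{kij}(k')$, where $\sum_{k'}Q_{kij}(k')=1-\lambda_{kij}$. The map
\[
T(x,v)_k=\val\Big[\lambda_{kij}\,\pi_{kij}(x)+\sum_{k'}Q_{kij}(k')\,v_{k'}\Big]_{i,j}
\]
is a sup-norm contraction in $v$, with fixed point $v(x)$. The \emph{value} of the component is $v(x)_{k_0}$. Its \emph{slopes} are the gradients of the $\pi_{kij}$. We write $\cD(\Pi)$ for the set of restrictions to $X$ of values of components with all slopes in $\Pi$.
\end{definition}

The value is a guarded trace in the sense of \cite{zhang}. Two choices of $\Pi$ matter most. The class $\cD(\R^n)$ consists of the values of finite discounted games with rewards affine in $x$; we call these \emph{guarded values}. A component whose slopes $p$ satisfy $p\ge0$ and $\sum_ip_i<1$ is a \emph{Bellman component}. There $x_i$ is the continuation value of the $i$th output, and $\lambda p_i$ is the discounted probability of moving to it. In both cases a common discount factor is obtained by sending unused mass to an absorbing state with zero reward. We put
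\[
\Pi_+=\Big\{p\in\R^n:\ p_i>0\text{ for all }i,\ \textstyle\sum_ip_i<1\Big\}.
\]

A function $f:X\to\R$ is \emph{$\Pi$-Lipschitz} if some compact $P\subset\Pi$ satisfies
\begin{equation}
\label{eq:lip}
f(x)-f(x')\le H(x-x')\quad(x,x'\in X),\qquad H(w):=\max_{p\in P}\ip{p}{w}.
\end{equation}
We always enlarge $P$ to a polytope inside $\Pi$. The $\Pi_+$-Lipschitz functions are the sup-norm contractions whose partial derivatives are almost everywhere bounded below by a positive constant.

\begin{lemma}[Elementary closure properties]
\label{lem:basic}
Members of $\cD(\Pi)$ are semialgebraic and $\Pi$-Lipschitz. The class is closed under finite maxima and minima.
\end{lemma}

\subsection{Nash germs and strictness}

A \emph{Nash} function is one that is analytic and semialgebraic. For a germ $g$ on $\R^m$, put $\Delta g(s,t)=g(s)-g(t)$.

\begin{definition}[Strict germ]
Let $\varphi:\R^m\to\R^n$ and $g:\R^m\to\R$ be analytic germs at $y_0$. Then $g$ is \emph{$\varphi$-strict} if
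\[
\Delta g=\ip{p}{\Delta\varphi}
\]
for an $\R^n$-valued analytic germ $p$ at $(y_0,y_0)$. We call $p(y_0,y_0)$ a \emph{slope} of $g$.
\end{definition}

This is an analytic form of the strict closure of Lipman \cite{lipman}, who identified it for curves with the closure introduced by Arf \cite{arf}. Strict germs form an algebra containing the coordinates of $\varphi$. Strictness survives precomposition of both $g$ and $\varphi$ with an analytic map. Every analytic germ is strict for the identity map.

\begin{lemma}[Multiplication and division]
\label{lem:strict}
\leavevmode
\begin{enumerate}
\item If $\theta,\theta y_1,\dots,\theta y_m$ are $\varphi$-strict, then so is $\theta\psi$ for every analytic germ $\psi$.
\item Let $m=1$, $y_0=0$ and $\varphi=(e,e\zeta_2,\dots,e\zeta_n)$, where $e,\zeta_i$ are analytic, $e(0)=0$ and $e\not\equiv0$. If $g$ is $\varphi$-strict and $g(0)=0$, then $g/e$ is analytic and $(e,\zeta_2,\dots,\zeta_n)$-strict.
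\end{enumerate}
\end{lemma}

\subsection{Tools from algebraic geometry}

We use Tarski--Seidenberg, semialgebraic choice, curve selection and Puiseux expansions as in \cite{bcr}, together with three further results.

\begin{description}
\item[(G1) \'Etale neighborhoods {\cite[Ch.~8]{bcr}}.] Finitely many Nash germs at $0\in\R^m$ lie in a finitely generated $\R$-algebra of Nash germs that is \'etale over $\R[y]$. In particular, they are regular functions on a smooth real variety whose completed local ring at the base point is $\R[[y]]$.
\item[(G2) Principalization {\cite{hironaka}, \cite[Thm.~3.69]{kollar}}.] Let $J_0$ be a nonzero ideal sheaf on a smooth irreducible variety over $\R$, and let $E_0$ be a simple normal crossings divisor. There is a finite sequence of blow-ups with the following properties. The $k$th center is smooth, lies in the zero set of $J_k$, and has simple normal crossings with $E_k$. The ideal $J_{k+1}$ is the pullback of $J_k$ divided once by the ideal of the exceptional divisor. The divisor $E_{k+1}$ is the union of that divisor and the preimage of $E_k$. The last ideal is the unit ideal. Centers of codimension one are allowed.
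\item[(G3) Abhyankar--Jung {\cite{pr}}.] If a monic polynomial with coefficients analytic at $0\in\R^m$ has discriminant equal to a monomial times a unit, then its roots are convergent complex power series in $y_1^{1/d},\dots,y_m^{1/d}$ for some $d$.
\end{description}

\section{Eigenvalues, Analytic Differences, and Local Games}
\label{sec:local}

This section introduces the two conditions in the characterization. The first is linear-algebraic.

\begin{definition}[Well-conditioned eigenvalue]
A function $f:X\to\R$ is a \emph{well-conditioned eigenvalue} if there are a real, possibly rectangular, matrix pencil
\[
F(x,z)=F_0+\sum_{i=1}^nx_iF_i-zN
\]
and a constant $c>0$ such that each $x\in X$ admits real unit vectors $\sigma,\tau$ with
\[
\sigma^{\top}F(x,f(x))=0,\qquad F(x,f(x))\,\tau=0,\qquad |\sigma^{\top}N\tau|\ge c.
\]
\end{definition}

For a simple eigenvalue, $1/|\sigma^\top N\tau|$ is the usual condition number. Multiple eigenvalues and singular pencils are allowed here.

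\begin{proposition}[Guarded values are well-conditioned]
\label{prop:eigen}
Every guarded value is a well-conditioned eigenvalue. So is every function that agrees at each point with one of finitely many well-conditioned eigenvalues.
\end{proposition}

The pencil in the proof is assembled from the determinants used in \cite{ao1}. The second condition refers only to the graph of $f$.

\begin{definition}[Analytic differences]
A \emph{chart} for $f$ consists of a compact set $C\subset\R^m$ and Nash maps $\varphi,g$ defined near $C$, such that $\varphi(C)\subseteq X$, $g=f\circ\varphi$ on $C$, and $g$ is $\varphi$-strict at each point of $C$. The function $f$ has \emph{analytic differences} if the sets $\varphi(C)$ of finitely many charts cover $X$.
\end{definition}

\begin{lemma}[A strict germ is a game]
\label{lem:game}
Let $\varphi,g$ be Nash germs at $y_0$, and let $g$ be $\varphi$-strict with a slope in $\Pi$. There is a one-state component with slopes in $\Pi$ whose value $h$ satisfies $h\circ\varphi=g$ near $y_0$.
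\end{lemma}

The lemma says nothing about $h$ outside the image of $\varphi$, and that image may be a thin cusp. Combining these local games is the main difficulty.

\section{Blow-Up Expansions and Global Definability}
\label{sec:global}

\subsection{Frames}

A frame records a part of $f$ that is already known to be a game, together with the scale of what remains.

\begin{definition}[Frame]
A \emph{frame} $(\varphi,U,A,\theta)$ consists of Nash germs $\varphi:\R^n\to\R^n$ and $A,\theta:\R^n\to\R$ at $0$, and the germ $U$ of an orthant $\{y_i>0\text{ for }i\in E\}$, with $E$ possibly empty. We require $\varphi(U)\subseteq X$, $\theta>0$ on $U$, and:
\begin{description}
\item[(F1)] $A$ is $\varphi$-strict, and so is $\theta\psi$ for every analytic germ $\psi$;
\item[(F2)] for each $w\in\R^n$ there is an analytic vector field $\xi_w$ with $d\varphi(\xi_w)=\theta w$.
\end{description}
The \emph{remainder} of $f$ is the function $g=(f\circ\varphi-A)/\theta$ on $U$.
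\end{definition}

Every $x_0\in X$ has an \emph{initial frame}, with $\varphi(y)=x_0+(\pm y_1,\dots,\pm y_n)$, $A=0$ and $\theta=1$. The set $E$ indexes the faces of $X$ through $x_0$. We freely make Nash coordinate changes that keep $U$ an orthant.

To blow up a coordinate subspace $\{y'=0\}$, write $y=(y',y'')$ with $y'\in\R^r$, and put
\[
\cC=\{u\in\R^r:\ u_i\ge0\text{ for }i\in E,\ i\le r\}.
\]
Given a unit vector $u\in\cC$, choose $j$ with $u_j\ne0$ and set $e=\sgn(u_j)y_j$. The new coordinates are
\begin{equation}
\label{eq:blow}
e,\qquad y_i/e-u_i/|u_j|\quad(i\le r,\ i\ne j),\qquad y''.
\end{equation}
Let $U_u$ be the part of the preimage of $U$ where $e>0$. Near the new origin it is an orthant. Tending to the origin in $U_u$ means tending to $0$ in $U$ with $y'/|y'|\to u$.

\begin{lemma}[Blowing up a frame]
\label{lem:frame}
In the coordinates \eqref{eq:blow}, $(\varphi,U_u,A,\theta e)$ is a frame with remainder $g/e$.
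\end{lemma}

\subsection{Expanding at two points}

We use ultrafilters so that all bounded quantities converge. A \emph{generic point} is an $X$-valued family, indexed by a set with an ultrafilter, that eventually avoids each semialgebraic set of dimension less than $n$. A frame \emph{contains} a generic point $a$ if eventually $a=\varphi(y^a)$, where $y^a\in U$ and $y^a\to0$.

\begin{proposition}[Two-point expansion]
\label{prop:expand}
Let $f$ be a continuous well-conditioned eigenvalue. Let $a,b$ be generic points along the same ultrafilter, with the same limit. Some frame contains both and satisfies one of the following.
\begin{description}
\item[(Exact)] The remainder vanishes on $U$.
\item[(Separated)] For a splitting $y=(y',y'')$, the directions $y'/|y'|$ at $y^a$ and $y^b$ tend to distinct limits $u^a,u^b$. Moreover, there is a continuous, positively homogeneous $G:\cC\to\R$ with
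\[
g(y)=G(y')+o(|y'|)\qquad\text{as }y\to0\text{ in }U,\ y'\ne0.
\]
\end{description}
\end{proposition}

In the separated case, a germ $A+\theta\ip{q}{y'}$ can lie above $f$ at $a$ and below it at $b$. It is strict by (F1). Property (F2) and linear programming duality let us choose $q$ so that its slope belongs to $\Pi$.

\subsection{The characterization}

\begin{theorem}[Definability by guarded feedback]
\label{thm:main}
For $f:X\to\R$, the following are equivalent.
\begin{enumerate}
\item[(a)] $f\in\cD(\Pi)$.
\item[(b)] $f$ is $\Pi$-Lipschitz and is a well-conditioned eigenvalue.
\item[(c)] $f$ is $\Pi$-Lipschitz and has analytic differences.
\end{enumerate}
In that case $f$ is a finite max--min of values of one-state components with slopes in $\Pi$. When $\Pi=\R^n$, the Lipschitz hypothesis in (b) and (c) may be replaced by continuity.
\end{theorem}

The eigenvalue condition does not involve $\Pi$. Thus any guarded value that happens to be $\Pi_+$-Lipschitz is denoted by a Bellman component, however many signed wires its original description used. Transformers with several input states are handled coordinate by coordinate. The realization is exact on $X$, so it can replace $f$ in any context whose continuations stay in $X$.

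\section{The Arc Test}
\label{sec:arcs}

Conditions (b) and (c) are convenient for proving definability. The next condition is convenient for refuting it. An \emph{arc} is a Nash germ $\eta$ at $0\in\R$ with $\eta(t)\in X$ for small $t\ge0$.

\begin{definition}[Arc test]
A function $f$ \emph{passes the arc test} if, for each arc $\eta$, the function $f(\eta(t))$, $t\ge0$, extends to an analytic germ at $0$ that is $\eta$-strict.
\end{definition}

\begin{theorem}[Testing definability on arcs]
\label{thm:arc}
Every guarded value passes the arc test. For $n\le2$, a function belongs to $\cD(\Pi)$ if and only if it is semialgebraic, is $\Pi$-Lipschitz, and passes the arc test.
\end{theorem}

The analyticity requirement is a one-sided version of the arc-analyticity studied by Bierstone and Milman \cite{bm}. It already excludes $x^{3/2}$ on $[0,1]$. Strictness is automatic on smooth arcs, and it is a further restriction on singular ones.

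\section{Extensions}
\label{sec:extensions}

\subsection{Switching and spectral components}

\begin{corollary}[Continuous switching]
\label{cor:switch}
Let $h_1,\dots,h_m$ each be a guarded value or a Nash function near $X$. A continuous function that agrees at each point with some $h_i$ is a guarded value. In particular, every continuous piecewise polynomial function on $X$, with finitely many pieces, is a guarded value.
\end{corollary}

A circuit may therefore select its output by arbitrary tests without gaining expressive power, provided that the output is continuous.

\begin{corollary}[Symmetric eigenvalues]
\label{cor:spectral}
For real symmetric matrices $L_0,\dots,L_n$, the $k$th eigenvalue of $L_0+\sum_ix_iL_i$ is a guarded value. If $L_i\succ0$ for $i\ge1$ and $\sum_{i\ge1}L_i\prec I$, it is denoted by a finite Bellman component.
\end{corollary}

\subsection{Robust Bellman backups}

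In a robust MDP an adversary chooses the transition law from an uncertainty set \cite{iyengar}; see \cite{kumar} for $\ell_\alpha$ balls. Fix $\alpha\in[1,\infty]$, a discount $\gamma\in(0,1)$, a radius $\delta>0$, and a probability vector $\bar p$ with all entries greater than $\delta$. The backup is
\[
f_\alpha(x)=\gamma\min\Big\{\ip{\bar p+d}{x}:\ \|d\|_\alpha\le\delta,\ \textstyle\sum_id_i=0\Big\}.
\]

\begin{corollary}[Which robust backups are finite games]
\label{cor:robust}
Let $n\ge4$, $X=[-M,M]^n$ and $1/\alpha+1/\beta=1$. If $\beta\in\{1,2,3,\dots\}\cup\{\infty\}$, then $f_\alpha$ is denoted by a finite Bellman component. Otherwise it is not a guarded value.
\end{corollary}

For example, Euclidean and $\ell_{3/2}$ uncertainty have exact finite models, although their balls have infinitely many extreme points. Uncertainty in $\ell_3$ or $\ell_4$ has none.

\section{Scope and Limitations}
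\label{sec:limitations}

The theorems concern finite zero-sum components with real data on a bounded parameter set. The discount factor is part of the construction, and we give no useful bound on the number of actions.

The characterization of Theorem~\ref{thm:main} holds in every dimension, but we prove sufficiency of the arc test only for $n\le2$. We leave its sufficiency in higher dimensions open. We also do not characterize Bellman transformers whose partial derivatives approach zero. Proposition~\ref{prop:boundary} shows that this case has additional obstructions.

\section{Two Minimal Examples}
\label{sec:examples}

Both examples are on $X=[0,1]^2$. The first shows that algebraicity, contractivity and analyticity along arcs do not together imply definability.

\begin{proposition}[A rational function that is not a guarded value]
\label{prop:rational}
The function
\[
f(x)=\frac{x_1+x_2}{4}+\frac1{20}\,\frac{x_1^3x_2}{x_1^3+x_2^2},\qquad f(0)=0,
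\]
is $\Pi_+$-Lipschitz and extends analytically along every arc. It is not a guarded value.
\end{proposition}

The second shows why Theorem~\ref{thm:main} requires an open set of slopes.

\begin{proposition}[A monotone polynomial that needs signed wires]
\label{prop:boundary}
The polynomial
\[
f(x)=\frac{x_1}{2}+\frac1{10}\int_0^{x_2}(u^2-x_1)^2\,du
\]
is a monotone sup-norm contraction and a guarded value. No finite Bellman component denotes it.
\end{proposition}

\appendix

\section{Proofs}
\label{app:proofs}

The proofs follow the order of the statements. Assertions about germs hold after shrinking the neighborhood, which we do finitely many times without comment.

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
The graph of $v$ is first-order definable over $\R$, hence semialgebraic. Let $P$ be the convex hull of the slopes and put $d=H(x-x')$. Comparing entries gives
\[
T(x,v(x')+d\one)\le T(x',v(x'))+d\one=v(x')+d\one.
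\]
Iterating the monotone contraction $T(x,\cdot)$ yields $v(x)\le v(x')+d\one$, which is \eqref{eq:lip}.

Take components with values $h_1,h_2$, a vector $\ell\in\Pi$, and a small $\lambda>0$. Replace every payoff $\pi$ by $(\pi-\lambda\ip{\ell}{x})/(1-\lambda)$. The values undergo the same transformation, and the slopes stay in the open set $\Pi$. Add an entry state at which one player selects a component. Play stops there with probability $\lambda$ and payoff $\ip{\ell}{x}$, and otherwise enters the selected component. The value is $\max(h_1,h_2)$ or $\min(h_1,h_2)$, according to who selects.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:strict}}
\begin{proof}
For (1), work modulo the ideal generated by the $\Delta\varphi_i$. Since $\Delta\theta\equiv0$, every $\psi$ satisfies $\Delta(\theta\psi)\equiv\theta(s)\Delta\psi$. In particular $\theta(s)(s_i-t_i)\equiv0$ for all $i$. The claim follows because $\Delta\psi$ lies in the ideal generated by the $s_i-t_i$.

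For (2), setting $t=0$ in $\Delta g=\ip{p}{\Delta\varphi}$ shows that $g=eg_1$ with $g_1$ analytic. Modulo $\Delta e$ we have $\Delta(e\psi)\equiv e(s)\Delta\psi$. Hence $\Delta e$ divides
\[
e(s)\Big(\Delta g_1-\sum_{i\ge2}p_i\,\Delta\zeta_i\Big).
\]
The germ $e(s)$ is a unit times a power of $s$, and $s$ does not divide $\Delta e$. By unique factorization of convergent series, $\Delta e$ divides the second factor.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eigen}}
\label{app:eigen}
\begin{proof}
The second assertion follows by taking the direct sum of the pencils and padding null vectors with zeros.

For the first, a stationary pair $(\sigma,\tau)$ gives a substochastic matrix $Q$ and an expected stopping payoff vector $\rho(x)$. Its payoff solves $(I-Q)v=\rho(x)$. By Cramer's rule, the entry coordinate is
\begin{equation}
\label{eq:cramer}
V(\sigma,\tau;x)=\frac{D_1(\sigma,\tau;x)}{D_0(\sigma,\tau)},\qquad D_0=\det(I-Q)>0,
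\end{equation}
with $D_1$ affine in $x$. Row $k$ of each determinant is an average over the actions played at $k$. By multilinearity,
\begin{equation}
\label{eq:multi}
D_l(\sigma,\tau)=\sum_{\mathbf i,\mathbf j}\hat\sigma_{\mathbf i}\,\hat\tau_{\mathbf j}\,D_l(\mathbf i,\mathbf j)\qquad(l=0,1),
\end{equation}
where $\hat\sigma,\hat\tau$ are the product distributions on pure stationary strategies.

Fix $x$, and let $\sigma_k,\tau_k$ be optimal in the matrix game defining $T(x,v(x))_k$. If $\mathbf j$ lies in the support of $\hat\tau$, each $\mathbf j_k$ is a best reply to $\sigma_k$. Thus $v(x)$ solves the linear system of $(\sigma,\mathbf j)$, and $D_1(\sigma,\mathbf j;x)=f(x)D_0(\sigma,\mathbf j)$. The same holds with the players exchanged. So $\hat\sigma$ and $\hat\tau$ are left and right null vectors, at $z=f(x)$, of the submatrix of
\[
\big[D_1(\mathbf i,\mathbf j;x)-zD_0(\mathbf i,\mathbf j)\big]
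\]
indexed by their supports. Their pairing through $D_0$ is at least $\min_{\mathbf i,\mathbf j}D_0(\mathbf i,\mathbf j)>0$, and normalizing them to unit length does not decrease it. Take the direct sum of all submatrices.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:game}}
\begin{proof}
Assume $y_0=0$, and let $\ell\in\Pi$ be the slope. Choose an algebra $B$ as in (G1) containing $g$ and the $\varphi_i$. The local ring of $B\otimes_\R B$ at $(0,0)$ is Noetherian, with completion $\R[[s,t]]$. Let $\mathfrak m$ be its maximal ideal. By hypothesis,
\[
\Delta g-\ip{\ell}{\Delta\varphi}\in\mathfrak m\cdot(\Delta\varphi_1,\dots,\Delta\varphi_n)
\]
in the completion. Faithful flatness gives the same membership in the local ring. Clearing a denominator produces $N\in B\otimes B$ and $W\in(B\otimes B)^n$ with
\[
N\,\Delta g=\ip{W}{\Delta\varphi},\qquad N(0,0)=1,\qquad W(0,0)=\ell.
\]
We can therefore define one element of $B\otimes B$ in two ways:
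\begin{equation}
\label{eq:R}
R=N\,g(s)-\ip{W}{\varphi(s)}=N\,g(t)-\ip{W}{\varphi(t)}.
\end{equation}

Choose linearly independent germs $1,b_1,\dots,b_d\in B$, with $b_i(0)=0$, whose tensor products span a space containing $N$, $R$ and all $W_i$. Put $b=(b_1,\dots,b_d)$. Then $N,R,W$ are obtained by substituting $(\mu,\nu)=(b(s),b(t))$ in bi-affine functions on $\R^d\times\R^d$, which we denote by the same letters.

Give each player the vertices of $[-\epsilon,\epsilon]^d$ as actions. At $(\mu,\nu)$, stop with probability $N/2$ and payoff $(R+\ip{W}{x})/N$; otherwise repeat. For small $\epsilon$ we have $0<N<2$ and $W/N\in\Pi$. The value $h(x)$ is the unique $z$ with
\[
\val\big[R+\ip{W}{x}-zN\big]=0.
\]
Let $s$ be close to $0$, and take $x=\varphi(s)$ and $z=g(s)$. By \eqref{eq:R}, the bi-affine function in brackets vanishes at $(b(s),b(t))$ and at $(b(t),b(s))$ for all small $t$. By linear independence, it vanishes at $(b(s),\nu)$ and $(\mu,b(s))$ for all $\mu,\nu$. Either player can therefore secure zero with a mixed action of mean $b(s)$. Hence $h(\varphi(s))=g(s)$.
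\end{proof}

\subsection{Proof of Lemma~\ref{lem:frame}}
\begin{proof}
Strictness survives pullback, so $A$ and $\theta e$ are strict. If $\zeta$ is one of the coordinates \eqref{eq:blow}, then $e\zeta$ is a polynomial in the old coordinates. So $\theta e\zeta$ is strict, and Lemma~\ref{lem:strict}(1) gives (F1). The vector field $e\xi_w$ is analytic in the new coordinates, because
\[
e\,\xi_w(y_i/e)=\xi_w(y_i)-(y_i/e)\,\xi_w(e).
\]
Its image under $d\varphi$ is $\theta ew$, which gives (F2).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expand}}
\begin{proof}
Consider a frame with bounded remainder $g$, and let $Z$ be the set of cluster values of $g$ at $0$. A \emph{certificate} is a matrix $F(y,z)$, Nash near $\{0\}\times Z$, with a constant $c>0$ such that each $y\in U$ admits unit vectors satisfying
\begin{equation}
\label{eq:cert}
\sigma^\top F=0,\qquad F\tau=0,\qquad|\sigma^\top(\partial_zF)\tau|\ge c\qquad\text{at }(y,g(y)).
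\end{equation}
The initial frame at the common limit contains $a$ and $b$, and the given pencil supplies a certificate. We repeat the following round.

\emph{Step 1: the remainder has a limit.} The set $Z$ is a compact interval, since $g$ is continuous and bounded and small cubes meet $U$ in connected sets. By compactness, \eqref{eq:cert} can be satisfied at $(0,z)$ for each $z\in Z$. Suppose that $Z$ is not a point. Choose distinct $z_k\to z$ in $Z$ whose vectors converge, say $\sigma_k\to\sigma$ and $\tau_k\to\tau$. Then
\[
\sigma_k^\top\big(F(0,z_k)-F(0,z_{k+1})\big)\tau_{k+1}=0.
\]
Dividing by $z_k-z_{k+1}$ gives $\sigma^\top\partial_zF(0,z)\tau=0$ in the limit, contrary to \eqref{eq:cert}. Thus $Z=\{z_0\}$.

\emph{Step 2: pivot.} If $F(0,z_0)\ne0$, there are invertible Nash matrices $M_1,M_2$ near $(0,z_0)$ with $M_1FM_2=(1)\oplus F'$. The null vectors become $\sigma'^\top=\sigma^\top M_1^{-1}$ and $\tau'=M_2^{-1}\tau$. Their first coordinates vanish, so $F'$ has at least one row and one column. Their norms are bounded above and away from zero, and the null vector equations give
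\[
\sigma'^\top\partial_z(M_1FM_2)\tau'=\sigma^\top(\partial_zF)\tau.
\]
Thus $F'$ is a smaller certificate. Repeat until $F(0,z_0)=0$.

\emph{Step 3: recenter.} By \eqref{eq:cert}, some entry has $\partial_zF_{ij}(0,z_0)\ne0$. Solve $F_{ij}(y,\psi(y))=0$ by a Nash germ with $\psi(0)=z_0$. Replace $A$ by $A+\theta\psi$, $g$ by $g-\psi$, and $F(y,z)$ by $F(y,\psi(y)+z)$. We still have a frame and a certificate. Now $g\to0$, and
\begin{equation}
\label{eq:split}
F(y,z)=F^0(y)+zF^1(y,z),\qquad F^0(0)=0,\quad F^0_{ij}\equiv0,\quad F^1_{ij}(0,0)\ne0.
\end{equation}
Since $F^1(0,0)=\partial_zF(0,0)$, we have $|\sigma^\top F^1(y,g(y))\tau|\ge c/2$ near $0$. The equation $\sigma^\top F\tau=0$ therefore gives
\begin{equation}
\label{eq:bound}
|g(y)|\le(2/c)\,\|F^0(y)\|.
\end{equation}
If $F^0\equiv0$, we have reached the exact case.

\emph{Step 4: extract a common factor.} Otherwise, use (G1) and apply (G2) to the ideal of the entries of $F^0$ and the boundary hyperplanes of $U$. We follow the blow-ups at the current origin, ignoring centers that miss it. For a center through the origin, choose coordinates in which $U$ is an orthant and the center is $\{y'=0\}$. The image of the center has dimension less than $n$, so $y^a$ and $y^b$ eventually avoid it. Their directions tend to unit vectors $u^a,u^b\in\cC$.

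If $u^a\ne u^b$, go to Step 5. If $u^a=u^b$, blow up the frame in that direction by Lemma~\ref{lem:frame}. The new frame contains $a$ and $b$. Its boundary hyperplanes are the components of the divisor in (G2) through the new origin.

Let $\chi$ be the product of the factors $e$ introduced during this round. The current remainder is $g/\chi$, and the current ideal in (G2) is generated by the entries of the Nash matrix $F^0/\chi$. Suppose this ideal becomes the unit ideal at the origin. Then $\chi(0)=0$, because $F^0(0)=0$. The remainder is bounded by \eqref{eq:bound}. The matrix
\begin{equation}
\label{eq:new}
\widetilde F(y,z)=F(y,\chi z)/\chi=F^0/\chi+zF^1(y,\chi z)
\end{equation}
is Nash near $\{0\}\times\R$. It is a certificate for $g/\chi$, since $\partial_z\widetilde F(y,z)=(\partial_zF)(y,\chi z)$.

Moreover, $\widetilde F(0,z)\ne0$ for every $z$. For $z=0$ this holds because the ideal is the unit ideal. For $z\ne0$ the entry $(i,j)$ is nonzero by \eqref{eq:split}. Begin a new round with $\widetilde F$. Its Step 2 removes at least one row, so there are only finitely many rounds.

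\emph{Step 5: separation.} Suppose $u^a\ne u^b$. It remains to construct $G$ for the current remainder $g/\chi$. For any unit vector $u\in\cC$, blow up the frame in direction $u$. The matrix $F^0/(\chi e)$ is Nash at the new origin. If it vanishes there, then $g/(\chi e)\to0$ by \eqref{eq:bound}. Otherwise \eqref{eq:new}, with $\chi e$ in place of $\chi$, is a certificate, and $g/(\chi e)$ has a limit by Step 1.

Since $e/|y'|\to|u_j|$, the quotient $(g/\chi)/|y'|$ has a limit $G(u)$ as $y\to0$ in $U$ with $y'/|y'|\to u$. This limit exists for every unit $u\in\cC$ and every manner of approach. Hence $G$ is continuous on these vectors, and compactness makes the convergence uniform in the direction. Extend $G$ by positive homogeneity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Lemma~\ref{lem:basic} and Proposition~\ref{prop:eigen} give (a)$\Rightarrow$(b).

For (c)$\Rightarrow$(b), apply Lemma~\ref{lem:game}, with unrestricted slopes, at each point of each chart. By compactness, $f$ agrees at each point with one of finitely many guarded values. Proposition~\ref{prop:eigen} applies.

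For (b)$\Rightarrow$(c), suppose that no finite family of chart images covers $X$. These images are closed. Their complements and the dense open subsets of $X$ therefore have the finite intersection property. An ultrafilter containing them defines a generic point $a$. Apply Proposition~\ref{prop:expand} with $b=a$. The separated case is impossible, so $f\circ\varphi=A$ on $U$. By continuity, the closure of $U$ in a small closed cube is a chart. Its image eventually contains $a$, a contradiction.

We now prove (b)$\Rightarrow$(a). Let $\mathcal H$ be the set of values of one-state components with slopes in $\Pi$. It includes the affine functions with gradient in $\Pi$. For $h\in\mathcal H$, consider the closed set
\[
K_h=\{(a,b)\in X^2:\ h(a)\ge f(a),\ h(b)\le f(b)\}.
\]
It suffices to cover $X^2$ by the sets $K_h$ with $h$ in a finite family $\mathcal H_0$. Indeed, for $a\in X$ put $m_a=\min\{h\in\mathcal H_0:h(a)\ge f(a)\}$. Then $m_a\le f$ on $X$ and $m_a(a)=f(a)$. There are finitely many distinct $m_a$, so $f=\max_am_a\in\cD(\Pi)$ by Lemma~\ref{lem:basic}.

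Suppose there is no finite cover. As above, an ultrafilter on $X^2$ gives generic points $a,b$ such that $(a,b)$ eventually avoids each $K_h$. Let $a_0,b_0$ be their limits, and take the polytope $P$ and the function $H$ from \eqref{eq:lip}. We obtain a contradiction in each of three cases.

\emph{Distinct limits.} Choose $p\in P$ with $f(a_0)-f(b_0)\le\ip{p}{a_0-b_0}$. Perturb $p$ within $\Pi$ to make the inequality strict. An affine function $h$ of gradient $p$ then satisfies $h(a_0)>f(a_0)$ and $h(b_0)<f(b_0)$. So eventually $(a,b)\in K_h$.

\emph{Equal limits, exact case.} Take the frame of Proposition~\ref{prop:expand}, and write $\Delta A=\ip{p}{\Delta\varphi}$. Flow from $y\in U$ along $\xi_w$ for a short positive time, reaching $\tilde y\in U$. By (F2), $\varphi(\tilde y)-\varphi(y)$ is a positive multiple of $w$. Thus \eqref{eq:lip} gives $\ip{p(\tilde y,y)}{w}\le H(w)$. Letting both points tend to $0$, for each $w$, shows that $p(0,0)\in P$. Lemma~\ref{lem:game} supplies $h\in\mathcal H$ that eventually equals $f$ at both $a$ and $b$.

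\emph{Equal limits, separated case.} Choose slopes $\ell_0$ of $A$ and $\ell_i$ of $\theta y_i$ for $1\le i\le r$. Define $L:\R^n\to\R^r$ by $(Lw)_i=\ip{\ell_i}{w}$. We claim that
\begin{equation}
\label{eq:G}
G(u+Lw)-G(u)\le H(w)-\ip{\ell_0}{w}\qquad\text{whenever }u,\ u+Lw\in\cC.
\end{equation}

Differentiating an identity $\Delta\psi=\ip{p}{\Delta\varphi}$ on the diagonal gives $\xi_w(\psi)=\theta\ip{p(y,y)}{w}$. With $\psi=\theta$, this shows that $\xi_w(\theta)/\theta$ is analytic. With $\psi=\theta y_i$, it then shows that the first $r$ coordinates of $\xi_w(0)$ are $Lw$.

By continuity of $G$, it suffices to prove \eqref{eq:G} when $u$ and $u+Lw$ are nonzero interior points of $\cC$. Start at $y=(\epsilon u,\sqrt\epsilon\,\one)$ and flow along $\xi_w$ for time $\epsilon$, reaching $\tilde y$. Then
\[
\tilde y'=\epsilon(u+Lw)+o(\epsilon),\qquad\tilde y''=\sqrt\epsilon\,\one+O(\epsilon),
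\]
so both points lie in $U$. Along the flow, $\theta=\theta(y)(1+O(\epsilon))$. Put $\kappa=\epsilon\theta(y)>0$. We obtain
\begin{align*}
\varphi(\tilde y)-\varphi(y)&=\kappa(1+o(1))\,w,\\
A(\tilde y)-A(y)&=\kappa\big(\ip{\ell_0}{w}+o(1)\big),\\
(\theta g)(\tilde y)-(\theta g)(y)&=\kappa\big(G(u+Lw)-G(u)+o(1)\big).
\end{align*}
Since $f\circ\varphi=A+\theta g$, inequality \eqref{eq:lip} proves \eqref{eq:G}.

Next we show that the following system has a solution $(q,p)\in\R^r\times P$:
\begin{equation}
\label{eq:lp}
\ell_0+L^\top q=p,\qquad\ip{q}{u^a}\ge G(u^a),\qquad\ip{q}{u^b}\le G(u^b).
\end{equation}
Otherwise Farkas' lemma gives $\mu,\nu\ge0$ and $w\in\R^n$ such that
\[
\mu\big(\ip{q}{u^a}-G(u^a)\big)+\nu\big(G(u^b)-\ip{q}{u^b}\big)+\ip{p-\ell_0-L^\top q}{w}<0
\]
for all $q\in\R^r$ and $p\in P$. The coefficient of $q$ must vanish, so $\mu u^a-\nu u^b=Lw$. Maximizing over $p$ gives
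\[
H(w)-\ip{\ell_0}{w}<G(\mu u^a)-G(\nu u^b).
\]
This contradicts \eqref{eq:G} with $u=\nu u^b$.

Take a solution of \eqref{eq:lp} and add a small positive multiple of $u^a-u^b$ to $q$. Since $u^a,u^b$ are distinct unit vectors, both inequalities become strict. The vector $\ell_0+L^\top q$ stays in $\Pi$, and it is a slope of the strict germ $A+\theta\ip{q}{y'}$. Lemma~\ref{lem:game} realizes this germ by some $h\in\mathcal H$. On $U$ we have
\[
(h-f)\circ\varphi=\theta\big(\ip{q}{y'}-G(y')+o(|y'|)\big).
\]
This is eventually positive at $y^a$ and negative at $y^b$. So eventually $(a,b)\in K_h$, the required contradiction.

Finally, the Lipschitz hypothesis was used only for continuity and to keep slopes in $\Pi$. For $\Pi=\R^n$, the first two cases need no constraint on the slope. In the third, take $q$ to be a large multiple of $u^a-u^b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:arc}}
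\begin{proof}
\emph{Necessity.} Let $f$ be a guarded value, $\eta$ an arc, and $g=f\circ\eta$. Choose the unit null vectors $\sigma(t),\tau(t)$ of Proposition~\ref{prop:eigen} semialgebraically. For small $t>0$, they and $g$ are convergent series in some $t^{1/d}$ with nonnegative exponents. The identity
\[
\sigma(s)^\top\big(F(\eta(s),g(s))-F(\eta(t),g(t))\big)\tau(t)=0
\]
gives $\Delta g=\ip{p}{\Delta\eta}$, where
\[
p_i(s,t)=\frac{\sigma(s)^\top F_i\,\tau(t)}{\sigma(s)^\top N\tau(t)}.
\]
The denominator has a nonzero constant term, so $p$ is a convergent series in $s^{1/d},t^{1/d}$. Let a tilde denote the sum of the terms whose exponent of $s$ is not an integer. Since $\Delta\eta$ has integer exponents, $\tilde g(s)=\ip{\tilde p}{\Delta\eta}$. Setting $t=s$ gives $\tilde g=0$, so $g$ is analytic. Keeping the terms of $p$ with two integer exponents shows that $g$ is $\eta$-strict.

\emph{Sufficiency.} We verify condition (c) of Theorem~\ref{thm:main}. For $n=1$, the arcs $x_0\pm t$ show that $f$ is Nash up to each point from either side, which gives charts with $\varphi$ the identity. Let $n=2$. As in the proof of (b)$\Rightarrow$(c), it suffices to place each generic point $a$ eventually in a chart image.

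Start with the initial frame at the limit of $a$. We maintain the following property of the remainder $g$: for every Nash germ $\eta$ with $\eta(0)=0$ and $\eta(t)\in U$ for small $t>0$, the function $g\circ\eta$ extends to an $\eta$-strict analytic germ.

This property and curve selection imply that $g$ is bounded near $0$. They also imply that $g$ has a limit there. Otherwise its cluster set would be an interval $[z_1,z_2]$ with $z_1<z_2$. The point $(0,z_1)$ would then lie in the closure of
\[
\{(y,g(y)):\ y\in U,\ (g(y)-z_1)^2>|y|\}.
\]
Curve selection would give $\eta$ with $g\circ\eta\to z_1$ and $|g\circ\eta-z_1|>|\eta|^{1/2}$. But strictness, with $t=0$, gives $|g\circ\eta-z_1|=O(|\eta|)$.

Let $z_0$ be the limit. Replace $A$ by $A+z_0\theta$, and blow up the origin in the limiting direction of $y^a$. By Lemmas~\ref{lem:frame} and~\ref{lem:strict}(2), the new frame contains $a$ and has the same property. We may repeat this indefinitely.

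Choose a nonzero squarefree polynomial $\Phi(x,z)$ vanishing on the graph of $f$. Let $D(x)$ be the product of its leading coefficient $\phi_0(x)$ in $z$, its discriminant in $z$, and the equations of the sides of $X$. Plane curves are resolved by point blow-ups. So after finitely many steps, $\theta\cdot(D\circ\varphi)$ is a monomial times a unit in suitable Nash coordinates. An open coordinate quadrant $U'\subseteq U$ eventually contains $y^a$; change signs to make it the positive quadrant.

On $U'$, the function $(\phi_0f)\circ\varphi$ is a continuous root of a monic polynomial satisfying (G3). The roots are distinct on this connected set, so it equals one of the fractional series. Hence $g$ is a convergent series in $y_1^{1/d},y_2^{1/d}$ divided by a monomial. As $g$ is bounded, it has no negative exponents.

Suppose some exponent lies outside $\mathbb Z^2$. Remove the terms with exponents in $\mathbb Z^2$, and take a vertex $m$ of the Newton polygon of the rest. The positive weights for which $m$ is the unique minimizer form a nonempty open cone. This cone contains integer vectors in every residue class modulo $d$. So it contains an integer vector $k$ with $\ip{k}{m}\notin\mathbb Z$. Then $g(t^{k_1},t^{k_2})$ is not analytic, a contradiction.

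Thus $g|_{U'}$ extends to an analytic algebraic germ, which is Nash. By (F1), $A+\theta g$ is strict. A small closed piece of the quadrant is the required chart.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:switch}}
\begin{proof}
A Nash function near $X$ has analytic differences, using the identity chart. So all the $h_i$ are guarded values. Apply Proposition~\ref{prop:eigen}, and then Theorem~\ref{thm:main} with $\Pi=\R^n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:spectral}}
\begin{proof}
Use the pencil $L_0+\sum_ix_iL_i-zI$, and let $\sigma=\tau$ be a unit eigenvector. Then $\sigma^\top N\tau=1$. By Weyl's inequality, \eqref{eq:lip} holds with
\[
P=\{(u^\top L_1u,\dots,u^\top L_nu):|u|=1\}.
\]
Under the additional hypotheses, $P\subset\Pi_+$. Theorem~\ref{thm:main} gives both assertions.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:robust}}
\begin{proof}
The function $f_\alpha$ is $\Pi_+$-Lipschitz. By norm duality,
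\[
f_\alpha(x)=\gamma\ip{\bar p}{x}-\gamma\delta\,\kappa(x),\qquad\kappa(x)=\min_{\omega\in\R}\|x-\omega\one\|_\beta.
\]
Suppose $\beta$ is finite and not an integer. On the arc $x=M(1,-1,t,-t,0,\dots,0)$, symmetry and convexity show that $\omega=0$ is optimal. Thus $\kappa=M(2+2t^\beta)^{1/\beta}$, which is not analytic at $0$. Theorem~\ref{thm:arc} excludes $f_\alpha$.

For $\beta\in\{1,\infty\}$, $\kappa$ is piecewise linear and has identity charts. Let $\beta\ge2$ be an integer. The minimizer $\omega(x)$ is unique and continuous. For a sign vector $\varepsilon$ with $\varepsilon_i(x_i-\omega(x))\ge0$, it solves
\[
\sum_i\varepsilon_i^\beta(x_i-\omega)^{\beta-1}=0.
\]
The $\omega$-derivative there is $-(\beta-1)\sum_i|x_i-\omega|^{\beta-2}$, which is nonzero for nonconstant $x$. So near each nonconstant vector, $\kappa$ agrees pointwise with one of finitely many Nash germs $\psi$.

Every $x\in X$ can be written as $\varphi(b,e,u)=b\one+eu$, where $e\ge0$, $u_n=0$, $\|u\|_\infty=1$ and $u_j=\pm1$ for some $j$. Fix $j$ and this sign, and use $b$, $e$ and the remaining $u_i$ as coordinates. The functions $b$, $e$ and $eu_i$ are linear in $x$. Hence $e$ and its products with all coordinates are $\varphi$-strict. By Lemma~\ref{lem:strict}(1), so is $e\psi(u)$. Since $\kappa(x)=e\kappa(u)$, compactness gives finitely many charts for $f_\alpha$. Theorem~\ref{thm:main} yields $f_\alpha\in\cD(\Pi_+)$.
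\end{proof}

\subsection{Proof of Proposition~\ref{prop:rational}}
\begin{proof}
Put $D=x_1^3+x_2^2$ and $k=x_1^3x_2/D$. Since $0\le k\le x_2$, the function $k$ extends continuously to $0$. Away from $0$,
\[
0\le\partial_1k=\frac{3x_1^2x_2^3}{D^2}\le3D^{1/6}<4,\qquad|\partial_2k|=\frac{x_1^3\,|x_1^3-x_2^2|}{D^2}\le1.
\]
So both partial derivatives of $f$ are at least $1/5$, and their sum is at most $3/4$. Along a nonconstant arc, $k$ is a bounded quotient of analytic germs, and hence is analytic.

Along $\eta=(t^5,t^7)$ we have $k=t^8/(1+t)$. If $f$ were a guarded value, this germ would be $\eta$-strict by Theorem~\ref{thm:arc}. Lemma~\ref{lem:strict}(2) with $e=t^5$ would make $t^3/(1+t)$ strict for $(t^5,t^2)$. A second application, with $e=t^2$, would make $t/(1+t)$ strict for $(t^2,t^3)$. Such a germ, vanishing at $0$, must be divisible by $t^2$. This is a contradiction.
\end{proof}

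\subsection{Proof of Proposition~\ref{prop:boundary}}
\begin{proof}
On $X$ we have $2/5\le\partial_1f\le7/10$ and $0\le\partial_2f=(x_2^2-x_1)^2/10\le1/10$. So $f$ is a monotone contraction. It is a guarded value by Corollary~\ref{cor:switch}.

Suppose a Bellman component denotes $f$. Let $p(\sigma,\tau)\ge0$ be the gradient of the affine payoff \eqref{eq:cramer}; it is continuous in $(\sigma,\tau)$. Choose optimal stationary strategies $\sigma_x,\tau_x$ semialgebraically. They are continuous on a dense open subset of the interior of $X$. Optimality gives
\[
f(x)-f(x')\le\ip{p(\sigma_x,\tau_{x'})}{x-x'}.
\]
Letting $x'\to x$ from every direction shows that $p(\sigma_x,\tau_x)=\nabla f(x)$ on that subset. By compactness, every $x\in X$ has an optimal pair with $p(\sigma,\tau)=\nabla f(x)$.

On the curve $x_2=\sqrt{x_1}$, such a pair has $p_2(\sigma,\tau)=0$. The coefficient of $x_2$ in $D_1(\mathbf i,\mathbf j;x)$ is nonnegative for every pure pair. By \eqref{eq:multi}, it therefore vanishes on the product of the supports of $\hat\sigma$ and $\hat\tau$. The submatrix used in Appendix~\ref{app:eigen} thus depends only on $x_1$ and $z$. Taking the direct sum of all such submatrices shows that
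\[
x_1\longmapsto f(x_1,\sqrt{x_1})=\frac{x_1}{2}+\frac4{75}\,x_1^{5/2}
\]
is a continuous well-conditioned eigenvalue on $[0,1]$. By Theorems~\ref{thm:main} and~\ref{thm:arc}, it extends analytically at $0$, which is false.
\end{proof}

\end{document}
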